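\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title{On the Capacity of a Three-Receiver AWGN Broadcast Channel with Receiver Message Side Information: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter gives an elementary, self-contained proof of a capacity theorem of Asadi, Ong, and Johnson. The theorem concerns the three-receiver AWGN broadcast channel with private messages in which the two weaker receivers know each other's messages. The original converse quotes the entropy power inequality. We first derive the case of that inequality that is needed, where one summand is white Gaussian, from the chain rule applied to finitely many exchangeable vectors. We then obtain the whole capacity region. The proof involves no differentiation along a Gaussian perturbation, no transport map, and no optimization over input distributions.
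\end{abstract}

\section{Introduction}
We study an additive white Gaussian noise broadcast channel (AWGN BC) with three receivers, each requesting one private message. The strongest receiver has no side information, and each of the other two knows in advance the message requested by the other. The main theorem of Asadi, Ong, and Johnson \cite[Theorem~2]{AOJ} gives the capacity region of this channel. The difficult step of their proof is delegated to the entropy power inequality (EPI). In this letter, we carry out that step by a short symmetry argument.

\subsection{Background}
Superposition coding was introduced by Cover \cite{Cover}, and Bergmans \cite{Bergmans} used the EPI to prove that it is optimal for the AWGN BC without side information. Asadi et al.\ \cite{AOJ} place the XOR of two messages, an index code, in one layer of a superposition code, and adapt Bergmans' converse. Further three-receiver configurations are settled in \cite{SimaChen,AOJlong}; the latter paper also attributes the region for the present configuration to earlier work of Oechtering et al.\ (see \cite[Sec.~I-C]{AOJlong}). Setting the rate of the weakest receiver to zero gives the two-receiver AWGN BC. So any proof of the theorem must contain a proof of Bergmans' two-receiver converse.

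One way to complete such a proof is to prove the EPI. Stam \cite{Stam} and Blachman \cite{Blachman} establish an inequality for Fisher information and integrate it along a Gaussian perturbation. Later proofs follow the same path with the minimum mean-square error (MMSE) \cite{VerduGuo} or mutual information \cite{Rioul11} in place of Fisher information. Lieb \cite{Lieb} takes a limit in the sharp form of Young's inequality. The short proof of Rioul \cite{Rioul17} constructs a triangular transport map from a Gaussian vector and estimates its Jacobian.

Another way is to bypass the EPI. Guo, Wu, Shamai, and Verd\'u \cite{GWSV} combine the derivative relation between mutual information and MMSE with a single-crossing property of MMSE curves, which rests on differentiating the MMSE. Geng and Nair \cite{GengNair} show that an optimal input distribution exists, and identify it as Gaussian by rotating two independent copies. These methods also solve problems that are beyond the scope of this letter.

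The ideas closest to ours come from outside channel coding. The joint entropy of $\ell$ exchangeable variables is concave in $\ell$; this is the symmetric case of Han's inequality \cite{Han}. Kamath and Nair \cite{KamathNair} used the chain rule and the symmetry of independent and identically distributed (i.i.d.) summands to show that their partial sums satisfy
\begin{equation*}
I(U;S_k)\leq \frac{k}{m}\,I(U;S_m),\qquad k\leq m,
\end{equation*}
whenever $U\rightarrow S_m\rightarrow S_k$ is a Markov chain. This strengthens a maximal correlation result of Dembo, Kagan, and Shepp \cite{DKS}. Our argument can be viewed as a differential entropy counterpart of that of Kamath and Nair, for Gaussian summands.

\subsection{Contributions}
The two theorems below are known; our contribution is the proof. We first write the signal at the strongest receiver as the average of $m$ exchangeable vectors, chosen so that the average of the first $k$ of them is the signal at a weaker receiver. Concavity of their joint entropy then gives the sharp comparison between the two receivers (Theorem~\ref{entropytheorem}). A linear change of variables and the chain rule thus replace the analytic steps listed above. The argument applies directly to conditional entropies of length-$n$ blocks, so no single-letterization is needed. We next deduce the capacity region (Theorem~\ref{maintheorem}). The converse assumes only the basic rules for entropy, Fano's inequality, and the Gaussian maximum entropy bound.

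\section{AWGN BC with Side Information}\label{model}
All signals are vectors in $\mathbb{R}^n$, where $n$ is the blocklength, and $\mathbf{I}$ is the $n\times n$ identity matrix. Receiver $i$ observes
\begin{equation*}
Y_i=X+Z_i,\qquad Z_i\sim\mathcal{N}(0,N_i\mathbf{I}),\qquad i=1,2,3,
\end{equation*}
where $0<N_1\leq N_2\leq N_3$. The messages $M_1,M_2,M_3$ are independent of one another and of the noise, and $M_i$ is a uniform string of $\lceil nR_i\rceil$ bits, where $R_i\geq 0$. The codeword $X$ is a function of the messages and satisfies $E\|X\|^2\leq nP$, where $P>0$.

As in \cite{AOJ}, receiver $i$ must recover its \textit{wants} set $\mathcal{W}_i$ from $Y_i$ and its \textit{knows} set $\mathcal{K}_i$. A rate triple is achievable if there is a sequence of codes for which the probability that some receiver errs tends to zero. The capacity region is the closure of the set of achievable triples.

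Logarithms are to base two. We write
\begin{equation*}
C(x)=\frac{1}{2}\log(1+x),\qquad g(s)=\frac{n}{2}\log(2\pi e s).
\end{equation*}
Thus $g(s)$ is the differential entropy of $\mathcal{N}(0,s\mathbf{I})$. The maximum entropy bound states that $h(Y)\leq g(s)$ whenever $E\|Y\|^2\leq ns$ \cite[Ch.~2]{NITBook}.

\section{Where the Chain Rule Suffices}\label{chainrule}
In this section, we prove the conditional EPI for the case where one summand is white Gaussian.

\begin{theorem}\label{entropytheorem}
Let $W$ take finitely many values, and let $Y$ be a random vector in $\mathbb{R}^n$ with a density and a finite second moment. Let $s>0$ and $t\geq0$, and let $Z\sim\mathcal{N}(0,t\mathbf{I})$ be independent of $(Y,W)$. If $h(Y\mid W)\geq g(s)$, then
\begin{equation}\label{entropybound}
h(Y+Z\mid W)\geq g(s+t).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Adding independent noise cannot decrease entropy, so the left side of \eqref{entropybound} is nondecreasing in $t$. The right side is continuous. Approximating $t$ from below, we may therefore assume that $s+t=ms/k$ for integers $1\leq k\leq m$.

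Take $G_1,\ldots,G_m$ i.i.d.\ $\mathcal{N}(0,ms\mathbf{I})$ and independent of $(Y,W)$. A bar denotes a running average, as in $\bar G_\ell=(G_1+\cdots+G_\ell)/\ell$. Shift these vectors so that their average becomes $Y$:
\begin{equation}\label{construction}
A_j=G_j-\bar G_m+Y,\qquad j=1,\ldots,m.
\end{equation}
Let $\Delta_0=0$ and, for $1\leq\ell\leq m$, let
\begin{equation*}
\Delta_\ell=h(A_1,\ldots,A_\ell\mid W)-h(G_1,\ldots,G_\ell).
\end{equation*}

We first evaluate $\Delta_\ell$. The shift leaves the differences $D=(G_2-G_1,\ldots,G_\ell-G_1)$ unchanged. These are jointly Gaussian with, and uncorrelated with, $\bar G_\ell$ and $\bar G_m$. Hence $D$ is independent of $(\bar G_\ell,\bar G_m,Y,W)$, and so of $(\bar A_\ell,W)$. The linear map from $\ell$ vectors to their average and these differences has determinant one. Therefore
\begin{align*}
h(A_1,\ldots,A_\ell\mid W)&=h(\bar A_\ell\mid W)+h(D),\\
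h(G_1,\ldots,G_\ell)&=h(\bar G_\ell)+h(D),
\end{align*}
where $h(D)$ is absent if $\ell=1$. Subtracting gives
\begin{equation}\label{deltaformula}
\Delta_\ell=h(Y+\bar G_\ell-\bar G_m\mid W)-g(ms/\ell).
\end{equation}
The entropy in \eqref{deltaformula} is finite: it is at least $h(Y\mid W)\geq g(s)$, and the vector has a finite second moment.

We next show that $\Delta_\ell$ is concave in $\ell$. By the chain rule,
\begin{equation*}
\Delta_\ell-\Delta_{\ell-1}=h(A_\ell\mid A_1,\ldots,A_{\ell-1},W)-g(ms).
\end{equation*}
These increments are nonincreasing because, for $1\leq\ell<m$,
\begin{align}
&h(A_{\ell+1}\mid A_1,\ldots,A_\ell,W)\nonumber\\
&\qquad\overset{(a)}{\leq}h(A_{\ell+1}\mid A_1,\ldots,A_{\ell-1},W)\nonumber\\
&\qquad\overset{(b)}{=}h(A_\ell\mid A_1,\ldots,A_{\ell-1},W).\label{han}
\end{align}
Here $(a)$ drops a conditioning variable, and $(b)$ holds because swapping $G_\ell$ and $G_{\ell+1}$ preserves the joint distribution and merely swaps $A_\ell$ and $A_{\ell+1}$.

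Now $\Delta_0=0$, and $\Delta_m=h(Y\mid W)-g(s)\geq0$ by \eqref{deltaformula}. A concave sequence that is nonnegative at both ends is nonnegative throughout, so $\Delta_k\geq0$. The vector $\bar G_k-\bar G_m$ is independent of $(Y,W)$, and is zero-mean white Gaussian with variance
\begin{equation*}
ms\left(\frac1k-\frac2m+\frac1m\right)=\frac{ms}{k}-s=t
\end{equation*}
per coordinate. By \eqref{deltaformula}, the inequality $\Delta_k\geq0$ is therefore exactly \eqref{entropybound}.
\end{IEEEproof}

\begin{remark}
The partial sums of the vectors in \eqref{construction} form the usual Gaussian random-walk bridge, ending at $mY$. If $Y$ is Gaussian with covariance $s\mathbf{I}$ given $W$, then $A_1,\ldots,A_m$ are i.i.d.\ given $W$, and $(a)$ in \eqref{han} is an equality. This explains the choice of the variance $ms$, and why the argument gives the sharp bound.
\end{remark}

\section{Where Two Receivers Know Each Other's Messages}\label{capacity}
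In this section, we turn to the configuration of \cite{AOJ}, namely
\begin{equation}\label{configuration}
\begin{gathered}
\mathcal{W}_i=\{M_i\},\quad i=1,2,3,\\
\mathcal{K}_1=\varnothing,\quad \mathcal{K}_2=\{M_3\},\quad \mathcal{K}_3=\{M_2\}.
\end{gathered}
\end{equation}
The following is Theorem~2 of that paper.

\begin{theorem}\label{maintheorem}
For the channel of Section~\ref{model} with configuration \eqref{configuration}, consider the nonnegative triples $(R_1,R_2,R_3)$ for which some $\alpha\in[0,1]$ gives
\begin{subequations}\label{region}
\begin{align}
R_1&<C\left(\frac{\alpha P}{N_1}\right),\label{region1}\\
R_i&<C\left(\frac{(1-\alpha)P}{\alpha P+N_i}\right),\qquad i=2,3.\label{region23}
\end{align}
\end{subequations}
The closure of the set of these triples is the capacity region.
\end{theorem}

The appendix deduces the converse from Theorem~\ref{entropytheorem}. For achievability we use the scheme of \cite{AOJ}, and include the standard error analysis for completeness.

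\begin{IEEEproof}(Achievability)
We first recall point-to-point random coding. Suppose that a uniformly chosen one of $2^{\lceil nR\rceil}$ i.i.d.\ $\mathcal{N}(0,S\mathbf{I})$ codewords is observed in independent $\mathcal{N}(0,N\mathbf{I})$ noise, and that $R<\gamma<C(S/N)$. Given the output $y$, the decoder looks for a unique codeword $c$ with $p(y\mid c)/p(y)>2^{n\gamma}$, where $p(y)$ is the $\mathcal{N}(0,(S+N)\mathbf{I})$ density. The transmitted codeword passes this test with probability tending to one, by the law of large numbers. For any other codeword the ratio has mean one, so it passes with probability at most $2^{-n\gamma}$. By the union bound, the error probability averaged over codebooks tends to zero.

Now let \eqref{region} hold. Then $0<\alpha<1$, and \eqref{region} still holds with $P$ replaced by some $P'\in(0,P)$. Let $M_\text{x}=M_2\oplus M_3$ be the bitwise XOR, with the shorter string padded by zeros. Independently draw codewords $u(m_1)\sim\mathcal{N}(0,\alpha P'\mathbf{I})$ and $v(m_\text{x})\sim\mathcal{N}(0,(1-\alpha)P'\mathbf{I})$, and transmit
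\begin{equation*}
X=u(M_1)+v(M_\text{x}).
\end{equation*}
Over this ensemble, receiver $i$ sees $v(M_\text{x})$ in independent white Gaussian noise of variance $\alpha P'+N_i$. For $i=2,3$, its side information leaves one candidate codeword for each value of $M_i$, so \eqref{region23} lets it decode $M_i$. Receiver~1 can decode $M_\text{x}$, whose rate is $\max\{R_2,R_3\}$, by \eqref{region23} and $N_1\leq N_2\leq N_3$. Unless this step fails, subtraction leaves it with $u(M_1)+Z_1$, from which it decodes $M_1$ by \eqref{region1}. Each of these four decoding steps fails with vanishing probability.

Finally, transmit $0$ instead of $X$ whenever $\|X\|^2>nP$. Since $P'<P$, this event also has vanishing probability. Every code in the ensemble now meets the power constraint, and for each $n$ some code has an error probability no larger than the ensemble average.
\end{IEEEproof}

\section{Conclusion}
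We reproved the capacity theorem for the three-receiver AWGN BC in which the two weaker receivers know each other's messages. The step for which the EPI was previously quoted follows from the concavity of the joint entropy of exchangeable vectors. Our argument relies on the added noise being Gaussian. It does not give the EPI for two arbitrary summands, which the capacity theorem does not require.

\section*{Appendix}
We prove the converse part of Theorem~\ref{maintheorem}. The outline is that of \cite{Bergmans,AOJ}. We read the power split off the rate $R_1$, so that it does not depend on the code, and treat receivers 2 and 3 together.

\begin{IEEEproof}(Converse)
Let $(R_1,R_2,R_3)$ be achievable, define $\alpha\geq0$ by $R_1=C(\alpha P/N_1)$, and let $W=(M_2,M_3)$. Fano's inequality gives $H(M_i\mid Y_i,\mathcal{K}_i)\leq n\epsilon_n$ for $i=1,2,3$, where $\epsilon_n\rightarrow0$. As the messages are independent,
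\begin{equation*}
n(R_1-\epsilon_n)\leq I(M_1;Y_1\mid W)=h(Y_1\mid W)-g(N_1).
\end{equation*}
That is, $h(Y_1\mid W)\geq g(s_n)$, where
\begin{equation*}
s_n=N_12^{2(R_1-\epsilon_n)}\rightarrow\alpha P+N_1.
\end{equation*}
For $i=2,3$, the pair $(Y_i,W)$ has the same distribution as $(Y_1+Z,W)$, where $Z\sim\mathcal{N}(0,(N_i-N_1)\mathbf{I})$ is independent of $(Y_1,W)$. Hence
\begin{align*}
n(R_i-\epsilon_n)&\leq I(M_i;Y_i\mid\mathcal{K}_i)\\
&\overset{(c)}{\leq}I(W;Y_i)=h(Y_i)-h(Y_i\mid W)\\
&\overset{(d)}{\leq}g(P+N_i)-g(s_n+N_i-N_1),
\end{align*}
where $(c)$ is the chain rule, since $M_i$ and $\mathcal{K}_i$ together make up $W$, and $(d)$ uses the maximum entropy bound and Theorem~\ref{entropytheorem}. Dividing by $n$ and letting $n\rightarrow\infty$, we obtain
\begin{equation*}
R_i\leq\frac12\log\frac{P+N_i}{\alpha P+N_i}=C\left(\frac{(1-\alpha)P}{\alpha P+N_i}\right),\qquad i=2,3.
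\end{equation*}
Since $R_2\geq0$, this also shows that $\alpha\leq1$.

Thus the triple satisfies \eqref{region} with $\leq$ in place of $<$. The right sides of \eqref{region} are continuous in $\alpha$ and positive on $(0,1)$, so the triple is a limit of nonnegative triples satisfying the strict inequalities. This proves the converse.
\end{IEEEproof}

\end{document}
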